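# Finite Consistency of Extended ER Schemata with UML Multiplicities Is Equivalent to Hilbert's Tenth Problem over the Rationals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In UML, the multiplicity on one component of a relationship counts the partners of every combination of instances of the other components. We consider extended Entity-Relationship schemata whose cardinality constraints are such multiplicities and mandatory participation. They allow is-a, disjointness and covering among entities and among relationships, with components matched in order. We prove that deciding whether an entity can be populated in a finite database is equivalent to Hilbert's tenth problem over the rationals, whose undecidability was announced in 2026. In fact, the sets of ratios between entity sizes that these schemata define are exactly the Diophantine sets of tuples of non-negative rationals. The equivalence extends to consistency of incomplete data and to the complement of answering tree-like conjunctive queries over finite models. For every fixed schema and tree-like query the certain answers are in coNP, whereas a fixed cyclic query can be undecidable. Finally, consistency and tree-like query answering become decidable if there is no covering and all bounds are 0, 1 or ∞.

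**Keywords:** Extended ER model, UML, Cardinality constraints, Finite models, Incomplete data

## 1 Introduction

An Entity-Relationship (ER) schema (Chen 1976) describes finite databases, and its cardinality constraints restrict the sizes that entities can have in them. Since Lenzerini and Nobili (1990), the standard way to reason about these sizes has been to translate the schema into linear inequalities. The method extends to is-a, disjointness and covering (Calvanese and Lenzerini 1994; Lutz et al. 2005). For this reason, finite reasoning on ER schemata and UML class diagrams is generally regarded as decidable.

Calì and Martinenghi (2010) answer conjunctive queries over incomplete data under an extended ER (EER) schema. Their model has is-a among relationships of any arity, which they single out as the main difficulty. They observe that the answers change when only finite models are admitted, and then work with arbitrary models. As the next features to study, they propose covering and richer cardinality constraints.

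We add both features and keep the models finite. Our cardinality constraints are those of the UML standard (OMG 2017, Section 11.5.3.1): the label on one component bounds the number of partners of *each combination* of instances of the remaining components. On binary relationships these are the usual participation constraints. On relationships of higher arity they are not, and the results above do not apply.

The problem is the following.

- We are given an EER schema $\mathcal C$ and a finite, possibly incomplete database $D$.
- We ask whether some finite database contains $D$ and satisfies $\mathcal C$.
- More generally, we ask which answers to a query hold in all such databases.

Write H10($\mathbb Q$) for the problem of deciding whether an integer polynomial has a rational zero. Our contributions are as follows.

*(a)* We determine what schemata can say about sizes. The sets of ratios between entity sizes that they define are exactly the Diophantine subsets of $\mathbb Q_{\ge0}^k$ (Theorem 3). The main tool turns every rational solution of the natural counting equations into a finite database.

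*(b)* Consistency of an entity, consistency of data, and non-certainty of an answer to a tree-like query are each equivalent to H10($\mathbb Q$) (Theorem 4). Hardness needs only binary and ternary relationships, the labels "exactly one" and "any number", is-a, and disjointness and covering among entities. By the announced negative solution of H10($\mathbb Q$) (OpenAI 2026), the three problems are undecidable.

*(c)* For each fixed schema and tree-like query, the certain answers are nevertheless in coNP (Theorem 5). No procedure for them can be computed from the schema unless H10($\mathbb Q$) is decidable. A fixed cyclic query can be undecidable (Proposition 1).

*(d)* The three problems are decidable when there is no covering and all bounds are $0$, $1$ or $\infty$ (Theorem 6), and also when infinite models are admitted (Proposition 3). Entity consistency is decidable when hierarchies involve no relationship of arity above two (Proposition 4).

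Our model differs from that of Calì and Martinenghi in two further ways, which matter for the upper bounds. Is-a does not permute components. Also, the participation of a single instance in a relationship of arity above two has no upper bound; Section 7.2 shows what happens otherwise.

Section 2 fixes notation and Section 3 defines the model. Section 4 translates equations into schemata, and Section 5 does the converse. Section 6 treats query answering, and Section 7 the decidable cases. Section 8 discusses related work.

## 2 Preliminaries and notation

**Databases.** A database is a set of facts over constants, and distinct constants denote distinct objects. We write $|D|$ for the number of facts in $D$. When the database is clear, we identify a predicate with its extension. A *model* of a schema $\mathcal C$ is a database satisfying its constraints. Models are finite everywhere except in Proposition 3.

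**Querying incomplete data.** A finite database $D$ is *consistent* with $\mathcal C$ if some model contains it. An entity is *consistent* if it is non-empty in some model. A tuple is a *certain answer* to a conjunctive query (CQ) $q$ if it is an answer in every model containing $D$. The set of certain answers is $\mathit{ans}_f(q,\mathcal C,D)$.

Consider the multigraph whose nodes are the atoms and the non-distinguished variables of $q$, with one edge for each occurrence of such a variable in an atom. We call $q$ *tree-like* if this multigraph is a forest. Constants and distinguished variables may occur without restriction.

**Diophantine sets.** A set $\mathcal K\subseteq\mathbb Q^k$ is *Diophantine* if $\mathcal K=\{\bar a\mid\exists\bar b\in\mathbb Q^m\ f(\bar a,\bar b)=0\}$ for an integer polynomial $f$. Every existential formula built from polynomial equations and inequalities can be put into this form effectively. Indeed, $x\ge0$ iff $x$ is a sum of four squares, and $x\neq0$ iff $\exists y\ xy=1$. Conjunctions become sums of squares, and disjunctions become products.

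Solvability of such a formula over the reals is decidable (Tarski 1951). The preprint (OpenAI 2026) states that no algorithm decides H10($\mathbb Q$), the number of variables being part of the input. Among our results, only Corollary 1 depends on it. All reductions below are computable many-one reductions.

## 3 The Conceptual Model

We represent entities by unary predicates and relationships by predicates of arity at least two. We omit attributes.

**Definition 1 (EER schema).** An EER schema consists of finitely many entities and relationships, with constraints of the following forms.

1. *Typing.* Each $n$-ary relationship $R$ is declared *among* entities $R[1],\dots,R[n]$. This means $R\subseteq R[1]\times\dots\times R[n]$.
2. *Hierarchy.* These are is-a ($P\subseteq P'$), disjointness ($P\cap P'=\emptyset$) and covering ($P\subseteq P_1\cup\dots\cup P_k$). The predicates in one constraint are all entities, or all relationships of the same arity.
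3. *Multiplicity.* Each component $j$ of $R$ has a label $(l,u)$, with $l\in\mathbb N$, $u\in\{1,2,\dots,\infty\}$ and $l\le u$. For every choice of $a_i\in R[i]$ for $i\ne j$, the number of $a_j$ with $R(a_1,\dots,a_n)$ lies between $l$ and $u$.
4. *Mandatory participation.* A component $i$ of $R$ may be declared mandatory. Then every instance of $R[i]$ occurs in position $i$ of some tuple of $R$.

The default label is $(0,\infty)$, and we write $1$ for $(1,1)$. For binary relationships, (4) is a case of (3), so we use (4) only for arity at least three. An entity is *partitioned* into others if they are disjoint sub-entities that cover it.

**Example 1.** Take entities Employee, Shift and Task, and disjoint sub-entities Course and Post of Task. There are three relationships.

| Relationship | Among | Label 1 on | Is-a |
|---|---|---|---|
| Roster | Employee, Task, Shift | Task | |
| Attends | Employee, Course, Shift | Shift | Roster |
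| Guards | Employee, Post, Shift | Employee | Roster |

Each employee has one task in each shift. Each employee attends each course once, and each post is guarded by one employee in each shift. Since Attends and Guards are disjoint subsets of Roster, every model satisfies
$$|\mathrm{Employee}|\,|\mathrm{Course}|+|\mathrm{Post}|\,|\mathrm{Shift}|\le|\mathrm{Employee}|\,|\mathrm{Shift}|.$$

To handle queries, we also allow *local rules* in a schema. They have the forms
$$E_1(x)\wedge\dots\wedge E_k(x)\to E(x)\qquad(k\ge1),$$
$$R(x_1,\dots,x_n)\wedge E_1(x_{i_1})\wedge\dots\wedge E_k(x_{i_k})\to E(x_j)\qquad(k\ge0),$$
where $x_1,\dots,x_n$ are distinct variables and $E,E_1,\dots,E_k$ are entities. No lower bound uses local rules.

A schema is *simple* if its relationships have arity at most three, its labels are $1$ or the default, its disjointness and covering constraints concern only entities, and it has no constraints of form (4) and no local rules. A schema is *Horn* if it has no covering and every label has $l\in\{0,1\}$ and $u\in\{1,\infty\}$.

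**Definition 2 (Ratio set).** The ratio set of a schema with distinguished entities $U,E_1,\dots,E_k$ consists of the tuples $(|E_1|/|U|,\dots,|E_k|/|U|)$ over all models with $U\ne\emptyset$.

## 4 From Equations to Schemata

The inequality of Example 1 can be made to compare two arbitrary products. Let $P,P',Q,Q'$ be pairwise disjoint sub-entities of an entity $T$. The *product gadget* adds:

- an entity $A$ partitioned into $Q,Q'$, and an entity $S$ partitioned into $P,P'$;
- a relationship $R$ among $A,T,S$, with label $1$ on component 2;
- a relationship $R_1\subseteq R$ among $A,P,S$, with label $1$ on component 3;
- a relationship $R_2\subseteq R$ among $A,Q,S$, with label $1$ on component 1.

**Lemma 1.** *Finite extensions of $P,P',Q,Q',T$ as above expand to a model of the product gadget iff $|P||Q|\le|P'||Q'|$.*

*Proof.* Since $|P'||Q'|=(|S|-|P|)(|A|-|Q|)$, the inequality is equivalent to
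$$|A||P|+|Q||S|\le|A||S|.\tag{1}$$
In a model, the three terms are the sizes of $R_1$, $R_2$ and $R$. As $R_1$ and $R_2$ are disjoint, (1) is necessary.

Conversely, assume (1). If $A$ is empty then so is $Q$, and if $S$ is empty then so is $P$. In both cases empty relationships satisfy the gadget.

Otherwise, regard $R$ as an $A\times S$ matrix with entries in $T$. Write the elements of $P$ once in each row, in cyclically consecutive columns, starting each row where the previous one stopped. This is possible because $|P|\le|S|$. Each column receives at most $\lceil|A||P|/|S|\rceil$ entries, which is at most $|A|-|Q|$ by (1). So we can write the elements of $Q$ once in each column, in free places. Let $R_1$ and $R_2$ be these two batches of entries, and fill the rest of the matrix arbitrarily. ∎

**Theorem 1.** *From a polynomial defining a Diophantine set $\mathcal K\subseteq\mathbb Q_{\ge0}^k$, one can compute a simple schema with ratio set $\mathcal K$. In particular, H10($\mathbb Q$) reduces to entity consistency for simple schemata.*

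*Proof.* In the equation $f(\bar a,\bar b)=0$, replace each $b_i$ by a difference of two non-negative unknowns. Move the monomials with negative coefficients to the other side, and add $1$ to both sides. Both sides are now built from unknowns and $1$ by addition and multiplication. Naming all subterms and introducing copies gives a system of equations of the forms
$$x=1,\qquad x=y,\qquad x+y=z,\qquad xy=zw,$$
with distinct unknowns in each equation. (A product $xy=z$ is written as $xy=zw$ and $w=1$.) The set $\mathcal K$ is a projection of the set of non-negative rational solutions.

Take an entity $U$ and one entity $X$ for each unknown $x$. Make them pairwise disjoint sub-entities of an entity $T$. Encode each equation with its own new predicates:

- for $x=y$, a binary relationship among $X,Y$ with both labels $1$, that is, a bijection;
- for $x=1$, a bijection between $X$ and $U$;
- for $x+y=z$, an entity partitioned into $X,Y$ and in bijection with $Z$;
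- for $xy=zw$, two product gadgets, one for each inequality.

A model with $U\neq\emptyset$ gives the solution $x=|X|/|U|$. Conversely, given a solution with common denominator $m$, take $|U|=m$ and $|X|=mx$, and expand to a model using Lemma 1.

For the last claim take $k=0$. Then $U$ is consistent iff $f$ has a rational zero. ∎

## 5 From Schemata to Equations

We now show that a schema imposes nothing on the ratios of its entities beyond rational solvability of a system of counting conditions. Fix a schema $\mathcal C$. Let $W$ bound its arities, and let $M$ be the maximum of $1$ and the finite numbers in its labels.

### 5.1 The counting system

A *type* is a set $t$ of entities such that an element belonging to exactly these entities violates no hierarchy constraint or local rule on entities. The empty set is a type.

An $n$-ary *color* is a tuple $c=(t_1,\dots,t_n;\rho)$ of $n$ types and a non-empty set $\rho$ of $n$-ary relationships. We require that a tuple whose elements have these types, and which belongs to exactly the relationships in $\rho$, violates no typing constraint, hierarchy constraint or local rule. We say that $c$ *contains* the relationships in $\rho$.

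A database satisfying the typing constraints, hierarchy constraints and local rules thus amounts to a typing of its elements and a matching coloring of some tuples. Tuples with repeated elements need no special treatment.

A *line* is obtained by fixing all entries of an $n$-tuple except the $j$-th. Its *kind* is $\lambda=(n,j,(t_i)_{i\ne j})$, where the $t_i$ are the types of the fixed entries. We use the following terms.

- An $n$-ary color *lies on* $\lambda$ if its $i$-th type is $t_i$ for all $i\ne j$.
- An $n$-ary relationship $R$ *applies to* $\lambda$ if $R[i]\in t_i$ for all $i\neq j$. Every relationship contained in a color on $\lambda$ applies to $\lambda$.
- A color on $\lambda$ is *bounded* on $\lambda$ if it contains a relationship whose $j$-th label has finite $u$.
- A *profile* $p$ assigns a natural number to each color on $\lambda$. The profile of a line counts its tuples of each color.
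- A profile is *admissible* if, for every $R$ applying to $\lambda$, the sum of $p(c)$ over the colors containing $R$ is within the $j$-th label of $R$.

The multiplicities hold iff every line has an admissible profile. Let $P_\lambda$ be the finite set of admissible profiles with values at most $M$.

**Lemma 2.** *A profile is admissible iff it equals $p+z$, where $p\in P_\lambda$ and $z$ is a profile that vanishes on bounded colors.*

*Proof.* Adding unbounded colors increases only sums that have no upper bound. Conversely, truncate an admissible profile at $M$. Bounded colors are unaffected, and every sum that changes remains at least $M$. ∎

**Definition 3 (Counting system).** The system $\Phi(\mathcal C)$ has non-negative unknowns $s_t$ for types, $x_c$ for colors, $y_{\lambda,p}$ for $p\in P_\lambda$, and $z_{\lambda,c}$ for $c$ on $\lambda$. Put $L_\lambda=\prod_{i\ne j}s_{t_i}$. The conditions are:

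- (Φ1) $\sum_p y_{\lambda,p}=L_\lambda$ for every kind $\lambda$.
- (Φ2) $x_c=z_{\lambda,c}+\sum_p p(c)\,y_{\lambda,p}$ whenever $c$ lies on $\lambda$, with $z_{\lambda,c}=0$ if $c$ is bounded on $\lambda$.
- (Φ3) If $x_c>0$, then $s_t>0$ for all types $t$ of $c$.
- (Φ4) If component $i$ of $R$ is mandatory, $R[i]\in t$ and $s_t>0$, then $x_c>0$ for some color $c$ that contains $R$ and has $i$-th type $t$.

The system does not depend on the data. The data will only demand that certain unknowns be positive.

**Definition 4 (Sketch).** A *data tuple* of $D$ is a tuple occurring in a relationship fact of $D$. A *sketch* of $D$ assigns types to the constants of $D$ and matching colors to the data tuples, so that all facts of $D$ hold. It also assigns a profile $p_\ell\in P_\lambda$ to each line $\ell$ through a data tuple, where $\lambda$ is the kind of $\ell$.

Let $k_\ell(c)$ be the number of data tuples of color $c$ on $\ell$. The sketch *requires* the unknowns $s_t$ for the types it uses, the unknowns $y_{\lambda,p_\ell}$, and the unknowns $z_{\lambda,c}$ for which $k_\ell(c)>p_\ell(c)$. A solution *supports* the sketch if all required unknowns are positive.

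If a supported sketch uses the color $c$, then $x_c>0$. Indeed, on a line through the corresponding tuple, either $p_\ell(c)\ge1$ or $z_{\lambda,c}>0$, and (Φ2) applies.

**Lemma 3.** *Every model containing $D$ yields an integer solution of $\Phi(\mathcal C)$ that supports a sketch of $D$, in which $s_t$ is the number of elements of type $t$.*

*Proof.* Let $x_c$ count the tuples of color $c$. Write the profile of each line $\ell$ as $p_\ell+z_\ell$, as in Lemma 2. Let $y_{\lambda,p}$ count the lines of kind $\lambda$ with $p_\ell=p$, and let $z_{\lambda,c}$ be the sum of $z_\ell(c)$ over all lines of kind $\lambda$.

There are $L_\lambda$ such lines, and each tuple whose color lies on $\lambda$ is on exactly one of them. This gives (Φ1) and (Φ2). Conditions (Φ3) and (Φ4) are immediate. The types, colors and profiles $p_\ell$ of the model form a supported sketch. ∎

### 5.2 Construction of finite models

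For the converse, we first build an object in which every line is satisfied $d$ times over. We then enlarge the domain so that each new line receives exactly one of the $d$ shares.

**Theorem 2.** *Suppose a rational solution of $\Phi(\mathcal C)$ supports a sketch of $D$. Then, for some positive integer $\kappa$, there is a model containing $D$ with exactly $\kappa s_t$ elements of each non-empty type $t$.*

*Proof.* Multiplying the $s_t$ by $m>0$, and the other unknowns of arity $n$ by $m^{n-1}$, gives another solution with the same positive unknowns. We may therefore assume that the $s_t$ are integers, and that the positive ones are at least the number of constants of $D$. Take a set $V$ with $s_t$ elements of each type $t$, including the constants of $D$ with their types from the sketch.

Choose a positive integer $d$ such that the following numbers are integers:
$$\frac{d\,x_c}{s_{t_1}\cdots s_{t_n}}\ \ \text{for }x_c>0,\qquad \frac{d\,y_{\lambda,p}}{L_\lambda}\ \text{ and }\ \frac{d\,z_{\lambda,c}}{L_\lambda}\ \ \text{for }L_\lambda>0.$$
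The first denominator is non-zero by (Φ3). Choose $d$ so large that the positive numbers of the last form are at least $|D|$.

*Step 1: tokens.* For each color $c$ with $x_c>0$, put $d\,x_c/(s_{t_1}\cdots s_{t_n})$ *tokens* of color $c$ on every tuple over $V$ that has the types of $c$. A line of kind $\lambda$ then carries $d\,x_c/L_\lambda$ tokens of each color $c$ on $\lambda$.

Divide the tokens on each line into $d$ groups, numbered by $\mathbb Z_d$. First form $d\,y_{\lambda,p}/L_\lambda$ groups of profile $p$, for each $p\in P_\lambda$. By (Φ1) this makes $d$ groups. By (Φ2) it leaves $d\,z_{\lambda,c}/L_\lambda$ tokens of color $c$, which we add to group $0$. By Lemma 2, every group has an admissible profile.

Different lines are divided independently. A token $e$ on an $n$-tuple lies on $n$ lines, and so receives $n$ group numbers $a_1(e),\dots,a_n(e)$.

*Step 2: the data.* Every data tuple carries a token of its color in the sketch. Mark one such token. On a line $\ell$ through a data tuple, let group $0$ be one of the groups formed with profile $p_\ell$. This group has $p_\ell(c)+d\,z_{\lambda,c}/L_\lambda\ge k_\ell(c)$ places for color $c$. We can therefore put all marked tokens of $\ell$ into it.

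For a large enough $h$, number the tokens on each tuple by distinct elements $b(e)\in\mathbb Z_h$, giving marked tokens the number $0$.

*Step 3: the model.* Let $G=\mathbb Z_h\times\mathbb Z_d^{\,W}$, with coordinates $g[0],g[1],\dots,g[W]$. The domain is $V\times G$, and $(v,g)$ has the type of $v$. A token $e$ on $(v_1,\dots,v_n)$ gives its color to every tuple $((v_1,g_1),\dots,(v_n,g_n))$ such that
$$\sum_{i\ne k}g_i[k]=a_k(e)\qquad(1\le k\le n),\tag{2}$$
$$\sum_i g_i[i]=0,\tag{3}$$
$$\sum_i g_i[0]=b(e),\qquad\sum_i g_i[k]=0\quad(n<k\le W).\tag{4}$$
All other tuples are uncolored. By the first equation of (4), no tuple is colored by two tokens. So we obtain a database satisfying the typing constraints, hierarchy constraints and local rules.

*Step 4: multiplicities.* Fix $j$ and the entries $(v_i,g_i)$ for $i\ne j$. Put $a=\sum_{i\ne j}g_i[j]$. Let $e$ be a token on the underlying line of $V$.

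Equation (2) for $k=j$ does not mention $g_j$. It says that $a_j(e)=a$. Each remaining equation determines one coordinate of $g_j$, and each coordinate is determined exactly once:

- coordinates $k\in\{1,\dots,n\}\setminus\{j\}$ by (2);
- coordinate $j$ by (3);
- the other coordinates by (4).

Thus $e$ colors exactly one tuple of the new line if it belongs to group $a$, and none otherwise. The new line has the profile of group $a$, which is admissible.

*Step 5: the remaining requirements.* Suppose component $i$ of $R$ is mandatory, so that $n\ge3$, and let $(v,g)$ belong to $R[i]$. By (Φ4) and (Φ3), some token whose color contains $R$ lies on a tuple with $v$ in position $i$. Choose $j,k$ such that $i,j,k$ are distinct. Set $g_i=g$ and choose the other vectors except $g_j$, adjusting $g_k[j]$ so that the $j$-th equation of (2) holds. By Step 4, some $g_j$ completes a tuple of $R$.

Finally, identify each constant $v$ of $D$ with $(v,0)$. For a marked token all right-hand sides of (2)–(4) are zero, so $g_1=\dots=g_n=0$ is a solution. Hence the model contains $D$. ∎

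**Theorem 3.** *The ratio sets of EER schemata are exactly the Diophantine subsets of $\mathbb Q_{\ge0}^k$. Both translations are effective, and simple schemata suffice.*

*Proof.* One direction is Theorem 1. For the other, apply Lemma 3 and Theorem 2 with $D=\emptyset$. The ratio set consists of the tuples with entries $\sum_{t\ni E_i}s_t\big/\sum_{t\ni U}s_t$, over the rational solutions of $\Phi(\mathcal C)$ for which the denominator is positive. This is an existential definition. ∎

## 6 Querying Incomplete Data

### 6.1 The equivalence

Tree-like queries can be absorbed into the schema by the usual rolling-up technique of description logics.

**Lemma 4.** *Given $\mathcal C$ and a tree-like CQ $q$, one can compute schemata $\mathcal C_1,\dots,\mathcal C_m$ with the following property. From $D$ and a tuple $\bar a$, one can compute in polynomial time a database $D'$ such that $\bar a\notin\mathit{ans}_f(q,\mathcal C,D)$ iff $D'$ is consistent with some $\mathcal C_r$. If $\mathcal C$ is Horn, so are the $\mathcal C_r$.*

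*Proof.* Substitute $\bar a$ for the distinguished variables. For each occurrence of a constant $a$, take a new entity $N$ and a new variable $v$. Replace the occurrence by $v$, add $N(v)$ to the query, and add $N(a)$ to the data. This gives $D'$. Certainty is preserved: a match of the old query gives a match of the new one, and the converse holds when each $N$ is the singleton $\{a\}$.

The new query is a conjunction of trees $q_1,\dots,q_m$, and it is certain iff each of them is. Root $q_r$ at a variable. Introduce an entity $F_\alpha$ for each atom $\alpha$, and an entity $E_v$ for each variable $v$ that has children.

For such a variable, add the rule $\bigwedge_\alpha F_\alpha(x)\to E_v(x)$, where $\alpha$ ranges over its children. For an atom $\alpha=P(v_1,\dots,v_n)$ with parent $v_j$, add
$$P(x_1,\dots,x_n)\wedge\bigwedge_{i\ne j}E_{v_i}(x_i)\to F_\alpha(x_j),$$
omitting the conjuncts for childless variables. Declare the entity of the root disjoint from itself, and call the result $\mathcal C_r$.

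In the least interpretation of the new entities that satisfies the rules, $E_v$ holds exactly where the subtree at $v$ matches. So a model expands to a model of $\mathcal C_r$ iff it falsifies $q_r$. ∎

We can now state the main result.

**Theorem 4.** *For EER schemata as in Definition 1, each of the following problems is equivalent to H10($\mathbb Q$):*

1. *given $\mathcal C$ and an entity $E$, whether $E$ is consistent;*
2. *given $\mathcal C$ and $D$, whether $D$ is consistent with $\mathcal C$;*
3. *given $\mathcal C$, $D$, a tree-like CQ $q$ and a tuple $\bar a$, whether $\bar a\notin\mathit{ans}_f(q,\mathcal C,D)$.*

*The same holds when $\mathcal C$ is required to be simple.*

*Proof.* H10($\mathbb Q$) reduces to problem 1 by Theorem 1. Problem 1 is the case $D=\{E(a)\}$ of problem 2. Problem 2 reduces to problem 3 by taking the query $\exists x\,N(x)$ for a new, unconstrained entity $N$.

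By Lemma 4, an instance of problem 3 is a finite disjunction of instances of problem 2, with local rules. By Lemma 3 and Theorem 2, each of these holds iff one of finitely many sketches is supported by a rational solution. The whole disjunction is a computable existential sentence over $\mathbb Q$. ∎

**Corollary 1.** *Assume, as stated in (OpenAI 2026), that H10($\mathbb Q$) is undecidable. Then the three problems are undecidable for simple schemata. Moreover, no algorithm rewrites a simple schema and an atomic query into a terminating program that computes the certain answers from the data.*

*Proof.* The first claim follows from Theorem 4. For the second, running the program for $\exists x\,N(x)$ on $\{E(a)\}$ would decide consistency of $E$. ∎

### 6.2 Considerations on complexity

For tree-like queries, the undecidability comes entirely from the schema.

**Theorem 5.** *For every fixed schema, consistency of data is in NP. For every fixed schema and tree-like CQ, deciding certain answers is in coNP. Both bounds are attained.*

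*Proof.* For each rational solution of $\Phi(\mathcal C)$, consider its set of positive unknowns. These sets form a finite family that depends only on $\mathcal C$. A sketch has one type per constant, and at most one color and $W$ profiles per fact. So we can guess a sketch and check in polynomial time that its required unknowns lie in one member of the family. Lemma 4 gives the bound for queries.

For hardness, partition an entity Node into three entities. Cover a binary relationship Edge by six relationships, one among each ordered pair of distinct parts. A graph is consistent with this schema iff it is 3-colorable. The query $\exists x\,N(x)$, with $N$ new, is certain iff the graph is not 3-colorable. ∎

The algorithm uses a finite table that, in general, is as hard to compute from the schema as H10($\mathbb Q$). The restriction on queries cannot be dropped, as a standard grid encoding shows.

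**Proposition 1.** *There are a fixed schema and a fixed Boolean CQ for which it is undecidable, given $D$, whether the query is certain.*

*Proof.* Fix a deterministic Turing machine with an undecidable halting problem that never moves left of its first cell. Write configurations using tape symbols, state-symbol pairs for the head, and a separator $\#$. Let the head disappear on halting. The next symbol in a cell is a function $f(a,b,c)$ of the symbol $b$ in that cell and its neighbors $a,c$, with $f(a,\#,c)=\#$.

Add a primed copy of the alphabet. A quadruple $(a,b,c,d)$, read as three adjacent symbols and the symbol above $b$, is *legal* if:

- $a,b,c$ are all primed or all unprimed;
- if $b$ is a primed blank, then $c$ is a primed blank or a primed $\#$;
- if $b$ carries the head, then $c$ is not a separator;
- either $d$ is the unprimed symbol $f(a,b,c)$, ignoring primes on $a,b,c$, or $d$ is primed and $b$ carries no head.

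For an input $w$, let $\hat w$ be the primed word consisting of $\#$, the initial configuration and a blank. We claim that the machine halts on $w$ iff some legally labeled finite torus has $\hat w$ in a row. A halting run, padded with blanks and with its first row primed, gives such a torus. Conversely, in a legal torus $\hat w$ is followed by blanks up to the next separator. Going upwards, this segment follows the run until the next primed row. The row before that one has no head, so the machine has halted.

The schema has entities $X,Y,Z$, with $Z$ partitioned into one entity $Z_a$ per symbol. It has bijections Right on $X$ and Up on $Y$, and a relationship Cell among $X,Y,Z$ with label $1$ on $Z$. It also has a 5-ary relationship Err on $Z$. For each illegal quadruple, Err has a sub-relationship among $Z_a,Z_b,Z_c,Z_d,Z$ with label $1$ on the last component. The query is
$$\begin{aligned}q\leftarrow{}&\mathrm{Right}(x_0,x_1),\ \mathrm{Right}(x_1,x_2),\ \mathrm{Up}(y,y'),\ \mathrm{Cell}(x_0,y,z_0),\ \mathrm{Cell}(x_1,y,z_1),\\&\mathrm{Cell}(x_2,y,z_2),\ \mathrm{Cell}(x_1,y',z_3),\ \mathrm{Err}(z_0,z_1,z_2,z_3,u).\end{aligned}$$

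Let $D$ spell $\hat w$ along a Right-path in one row. In a model, the cycles of Right and Up through the data span a torus, which is legal if $q$ is false. Conversely, a legal torus containing $\hat w$ gives a model falsifying $q$: take one element of $Z$ per cell, and let Err be the union of its sub-relationships. So $q$ is certain iff the machine does not halt on $w$. ∎

## 7 Decidable Cases

### 7.1 Horn schemata

The schema of Example 1 is Horn, so Horn schemata still impose non-linear conditions. We show that their real solutions can always be replaced by rational ones. The idea is to keep all multiplicative relations between cumulative counts, while turning every strict inequality into a large gap.

Let $\Lambda$ be a finite poset in which every non-empty subset with a lower bound has a meet. For $f:\Lambda\to\mathbb R_{\ge0}$, put $f^\uparrow(a)=\sum_{b\ge a}f(b)$. Call $a$ *positive* if $f(a)>0$, and *closed* if it is the meet of a non-empty set of positive elements.

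**Lemma 5.** *Let $N\ge2|\Lambda|$. Let $\theta$ map $0$ and the values of $f^\uparrow$ to rationals, with $\theta(0)=0$ and $\theta(\beta)>N\theta(\alpha)$ whenever $\beta>\alpha$. Then there is $f':\Lambda\to\mathbb Q_{\ge0}$ with $f'^\uparrow=\theta\circ f^\uparrow$. It vanishes on non-closed elements and satisfies $f'(a)\ge\theta(f^\uparrow(a))/2>0$ on closed ones.*

*Proof.* Put $f'=0$ on non-closed elements. On closed elements define, from the top down,
$$f'(a)=\theta(f^\uparrow(a))-\sum_{b>a}f'(b).$$
If $a$ is closed and $b>a$, then some positive element is above $a$ but not above $b$. Hence $f^\uparrow(b)<f^\uparrow(a)$. Inductively, $0\le f'(b)\le\theta(f^\uparrow(b))<\theta(f^\uparrow(a))/N$. This gives the lower bound.

The identity holds at closed elements by definition. If no positive element is above $a$, both sides vanish at $a$. Otherwise let $\bar a$ be the meet of the positive elements above $a$. The same positive elements and the same closed elements lie above $a$ and $\bar a$, so the identity at $\bar a$ gives it at $a$. ∎

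**Theorem 6.** *Let $\mathcal C$ be Horn. If a real solution of $\Phi(\mathcal C)$ supports a sketch of $D$, then some rational solution supports a sketch of $D$. Consequently, the three problems of Theorem 4 are decidable for Horn schemata.*

*Proof.* Here $M=1$, so we regard the profiles in $P_\lambda$ as sets of colors. As there is no covering, types are closed under intersection. Likewise, the componentwise intersection of colors that share a relationship is a color.

Let $(s,x,y,z)$ be the real solution. We use the following weighted posets, all ordered by componentwise inclusion:

- the types, with weights $s$;
- for each $n$, the $n$-ary colors, with weights $x$;
- for each $n$ and $j$, the *views* $(\lambda,I)$, where $\lambda$ is a kind with these $n,j$ and $I$ is a downward closed set of $n$-ary colors.

Write ${\downarrow}p$ for the downward closure of $p$. The weight $v(\lambda,I)$ of a view is the sum of the $y_{\lambda,p}$ with ${\downarrow}p=I$.

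*Choice of $\theta$.* Let $N$ be twice the size of the largest of these posets. The non-zero values of $s^\uparrow,x^\uparrow,v^\uparrow$ generate a subgroup of $\mathbb R_{>0}$, which is free abelian of finite rank. The logarithm is a homomorphism on this group and is strictly increasing on those finitely many values. Perturb its values on a basis to nearby rationals, and clear denominators. This gives a homomorphism $\varphi$ into $\mathbb Z$ that is still strictly increasing on those values.

Put $\theta=(N+1)^\varphi$ and $\theta(0)=0$. Then $\theta$ is multiplicative, and Lemma 5 gives rational weights $s',x',v'$.

*The new profiles.* A closed view $(\lambda,I)$ is the meet of views $(\lambda_r,{\downarrow}p_r)$, $1\le r\le m$, with $y_{\lambda_r,p_r}>0$. Let $p_I$ be the set of maximal elements of $I$. Each of them has the form $c_1\wedge\dots\wedge c_m$ with $c_r\in p_r$. It therefore lies on $\lambda$, and it is a closed color by (Φ2).

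The profile $p_I$ is admissible. Indeed, a relationship $R$ that applies to $\lambda$ applies to every $\lambda_r$. If its lower bound is $1$, each $p_r$ has a color containing $R$, and the meet of these colors lies in $I$. If its upper bound is $1$, each $p_r$ has at most one such color, so $p_I$ has at most one.

Put $y'_{\lambda,p_I}=v'(\lambda,I)$ for closed views, and let the other $y'$ be zero. Define $z'$ by the equations of (Φ2). We check the four conditions.

*Condition (Φ1).* Summing (Φ1) over the kinds above $\lambda$ gives $v^\uparrow(\lambda,\emptyset)=\prod_{i\ne j}s^\uparrow(t_i)$. As $\theta$ is multiplicative, the same holds for $v'$ and $s'$. Downward induction on $\lambda$ gives (Φ1) for $y'$ and $s'$.

*Condition (Φ2).* Fix $n$ and $j$. Let $\lambda_c$ be the corresponding kind on which $c$ lies, and write $z_c$ for $z_{\lambda_c,c}$. Let $Y(c)=v^\uparrow(\lambda_c,{\downarrow}\{c\})$. This is the total weight of the profiles that have a color $b\ge c$. If $\nu_p(c)$ is the number of such colors in $p$, then summing (Φ2) over $b\ge c$ gives
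$$x^\uparrow(c)-Y(c)=\sum_{b\ge c}z_b+\sum_{\lambda,p}y_{\lambda,p}\max(\nu_p(c)-1,0).\tag{5}$$
Call $c$ *single* if this quantity is zero. By (5), the single colors form an upward closed set that includes all bounded colors. There are three cases.

(i) *The color $c$ is single.* Every profile of positive weight has at most one color above $c$. So every closed view with $c\in I$ has exactly one maximal element above $c$. Hence
$$\sum_{b\ge c}\sum_p p(b)\,y'_{\lambda_b,p}=\theta(Y(c))=\theta(x^\uparrow(c))=\sum_{b\ge c}x'_b .$$
Thus $\sum_{b\ge c}z'_b=0$ for all single $c$. Downward induction gives $z'_c=0$.

(ii) *The color $c$ is not closed.* Then $x'_c=0$ and $c$ occurs in no $p_I$. So $z'_c=0$.

(iii) *The color $c$ is closed and not single.* Then $x^\uparrow(c)>Y(c)$, and
$$x'_c\ge\theta(x^\uparrow(c))/2>\theta(Y(c))\ge\sum_p p(c)\,y'_{\lambda_c,p}.$$
So $z'_c>0$, which is allowed because $c$ is not bounded.

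*Conditions (Φ3) and (Φ4).* The types of a closed color are closed, which gives (Φ3). A closed type containing $R[i]$ is a meet of positive types containing $R[i]$. The meet of their witnesses for (Φ4) is a closed color, and is a witness for that type.

*The sketch.* Keep its types and colors, and replace each $p_\ell$ by $p_I$, where $I={\downarrow}p_\ell$. Positive elements are closed, so the required $s'$ and $y'$ are positive. Suppose $k_\ell(c)>p_I(c)$. Then $x_c>0$, so $c$ is closed. Moreover, either $k_\ell(c)>p_\ell(c)$ and thus $z_c>0$, or $c$ is a non-maximal member of $p_\ell$. In both cases $c$ is not single, by (5). So $z'_c>0$ by case (iii), and the new sketch is supported.

By Lemma 3 and Theorem 2, $D$ is therefore consistent iff a real solution supports one of its sketches. This is decidable by Tarski's theorem. Lemma 4 extends the result to tree-like queries. ∎

### 7.2 Extensions of results

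**Larger bounds.** Forbidding covering is not enough for Theorem 6. The following simulation uses techniques of Artale et al. (2009).

**Proposition 2.** *H10($\mathbb Q$) reduces to entity consistency for schemata without covering whose finite bounds are at most $2$.*

*Proof.* For $k=0$, a solvable system in the proof of Theorem 1 has a solution with all unknowns positive. So it suffices to simulate $A\subseteq A_1\cup A_2$, for disjoint sub-entities $A_1,A_2$ of $A$, by constraints that imply it and that can be met whenever it holds with both parts non-empty.

Add an entity $N$ with disjoint sub-entities $N_1,N_2$, and the following relationships for $i=1,2$:

- $F$ among $A,N$, with label $(0,2)$ on component 2;
- $F_0$ among $A,N$ and $F_i$ among $A,N_i$, all contained in $F$, with label $1$ on component 2;
- $K_i$ among $A_i,N_i$, with label $1$ on component 1;
- $J_i$ among $A,N$, containing $F_0$ and $K_i$, with label $(0,1)$ on component 1.

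The $F_0$-partner of $a\in A$ equals its $F_i$-partner for some $i\in\{1,2\}$. That partner has a $K_i$-predecessor in $A_i$, which equals $a$ because of $J_i$. So the covering holds.

Conversely, take $N_i=A\times\{i\}$ and $N=N_1\cup N_2$. Let $F_i$ send $a$ to $(a,i)$, and let $F_0$ send $a\in A_i$ to $(a,i)$. The $K_i$-predecessor of $(a,i)$ is $a$ if $a\in A_i$, and any element of $A_i$ otherwise. Put $F=F_1\cup F_2$ and $J_i=F_0\cup K_i$. ∎

**Infinite models.** Here only the positivity of the counts matters. A *Boolean solution* of $\Phi(\mathcal C)$ has values in $\{0,1\}$, with sums read as maxima and positive coefficients read as $1$.

**Proposition 3.** *If infinite models are admitted, $D$ is consistent iff a Boolean solution supports a sketch of $D$. The three problems of Theorem 4 are then decidable.*

*Proof.* Given a model, record which types, colors and truncated profiles occur. Put $z_{\lambda,c}=1$ if some line of kind $\lambda$ has more than $M$ tuples of color $c$. As in Lemma 3, this is a solution supporting a sketch.

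Conversely, start from the sketch, and process all lines and mandatory participations in a fair order. We maintain that all types in use have value $1$, and that every unprocessed line can be completed to an admissible profile by adding colors of value $1$. This holds for the lines of the sketch, and for empty lines by (Φ1) and (Φ2).

To process a line, add its missing tuples, each with a fresh element in the varying position. To satisfy a mandatory participation, add a tuple given by (Φ4), with $n-1\ge2$ fresh elements. The new types have value $1$ by (Φ3).

Every line through a new tuple, other than the one being processed, has a fresh element among its fixed entries. It therefore carries only that tuple, and it can be completed by (Φ1) and (Φ2). Processed lines never change again, so the limit is a model. The proof of Lemma 4 applies unchanged. ∎

**Hierarchies of relationships.** Hierarchies among relationships of higher arity are also needed for hardness.

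**Proposition 4.** *Entity consistency is decidable for schemata in which no hierarchy constraint or local rule mentions a relationship of arity above two.*

*Proof.* Remove those relationships. The remaining counting system is a Boolean combination of linear conditions. For each removed $R$, with labels $(l_j,u_j)$, put $e_i=\sum_{t\ni R[i]}s_t$ and add the following condition.

- If all $e_i$ are positive, then $l_je_k\le u_ke_j$ for all $j,k$ with $u_k$ finite. This is necessary, by counting $R$ in directions $j$ and $k$.
- Otherwise, the empty relation satisfies the constraints on $R$. This depends only on which $e_i$ vanish.

We extend a rational solution of these linear conditions to one of $\Phi(\mathcal C)$. In the first case choose a rational $w_R>0$ with $l_j\le w_Re_j\le u_j$ for all $j$. In the second put $w_R=0$. Set $x_c=w_R\,s_{t_1}\cdots s_{t_n}$ for $c=(t_1,\dots,t_n;\{R\})$, and $x_c=0$ for the other new colors.

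When $L_\lambda>0$, the vector $(x_c/L_\lambda)_c$ satisfies the inequalities defining admissibility. On colors with one relationship, these place integer bounds on sums over disjoint sets of coordinates. So the vector is a rational convex combination of admissible profiles, and Lemma 2 supplies $y$ and $z$. When $L_\lambda=0$, take them to be zero. Conditions (Φ3) and (Φ4) hold by construction, and Theorem 2 applies. ∎

**Functional participation.** Suppose an instance may also be required to participate exactly once in a ternary relationship, as in (Calì and Martinenghi 2010). Take $R$ among $X,Y,Z$ with label $1$ on $Z$, and let each instance of $Z$ participate exactly once. This expresses $|Z|=|X||Y|$.

Such equations are not homogeneous: $|U|=|U|^2$ makes a non-empty $U$ a singleton. The encoding of Theorem 1 then expresses equations over $\mathbb N$, and entity consistency is undecidable by the theorem of Matiyasevich (1970). The schemata of Definition 1 cannot fix a unit in this way, since the scaling in the proof of Theorem 2 makes every consistent entity arbitrarily large.

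## 8 Discussion

**Summary of results.** For the schemata of Definition 1, one counting system governs consistency and the answering of tree-like queries. Its Boolean solutions describe arbitrary models. Its rational solutions describe finite models up to scaling, and they can encode every Diophantine set of non-negative tuples. For Horn schemata, its real solutions suffice for the decision problems. Theorem 4 and Proposition 4 give a precise form, in this setting, to Calì and Martinenghi's view that is-a among relationships is the main difficulty.

**Related work.** Linear counting systems for ER schemata go back to Lenzerini and Nobili (1990) and Calvanese and Lenzerini (1994). They were developed for description logics by Lutz et al. (2005), for two-variable logic with data by Pratt-Hartmann (2009), and for UML by Cadoli et al. (2007). Our types and profiles come from this line of work, in which counts are attached to single elements. The EXPTIME results for UML of Berardi et al. (2005) leave out multiplicities on non-binary associations.

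Such multiplicities are often called look-across or Chen-style constraints, although the terminology varies. Génova et al. (2002) and H. Chen (2026) discuss their meaning, and Thalheim (1992) and Hartmann (2003) study reasoning about them. We know of no earlier decidability or undecidability result for their combination with relationship hierarchies over finite models.

Finite query answering is decidable for Horn description logics (Ibáñez-García et al. 2014) and for unary inclusion and functional dependencies (Amarilli and Benedikt 2020). Neither language can demand a tuple for every pair of elements. Both results build on Cosmadakis et al. (1990), whose separation of sizes by orders of magnitude has a counterpart in Theorem 6.

Multiplying class sizes to encode equations over $\mathbb N$, as at the end of Section 7.2, is a known device (Baader et al. 2020). Unfolding a multiple cover by linear equations on an enlarged point set, as in Theorem 2, is in the spirit of block spreading in design theory (Wilson 1974). An earlier combinatorial problem equivalent to H10($\mathbb Q$) is rational realizability of matroids (Sturmfels 1987).

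**Future work.** Our lower bounds remain valid if is-a may permute components. Our upper bounds are not proved for that case, because tuples with repeated elements then carry additional constraints. We also leave open the exact complexity for Horn schemata, and whether arbitrary CQs can be answered over their finite models.
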